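# Beating the Price of Anarchy by a Square Root without Regret in Cost-Sharing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Few games pose the equilibrium selection problem as sharply as cost sharing. With $n$ agents, the best Nash equilibrium is within a factor $O(\log n)$ of optimal, while the worst can cost $n$ times the optimum. Where in this range do learning agents land from a random start? We answer this question, up to logarithmic factors, for all *$q$-replicator dynamics* (QRD). With at most $d$ actions per agent, the worst-case *Average Price of Anarchy* is $n^{1/2}d^{1-q/2}$ for $q\le1$, $(nd)^{1/2}$ for $1\le q\le2$, and $(nd)^{1-1/q}$ for $q\ge2$, each capped at $n$. Thus, for fixed $d$, gradient descent, replicator and log-barrier dynamics all reduce the inefficiency from $n$ to about $\sqrt n$, without central advice. When $d$ is polynomial in $n$, replicator dynamics can beat gradient descent by a polynomial factor. We also show that no regularizer breaks the $\sqrt n$ barrier. Finally, we break it with a short uncoupled warm-up. The resulting no-regret dynamics achieve $O(d\log n)$, which matches the Price of Stability for fixed $d$.

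## 1 Introduction

In potential games, learning dynamics typically settle at an equilibrium, but equilibria can differ enormously in quality. The *Price of Anarchy* (PoA) and the *Price of Stability* (PoS) describe the worst and the best of them. The *Average Price of Anarchy* (APoA) of Panageas & Piliouras (2016) describes what learning selects, by weighting each outcome with the probability of reaching it from a random initial condition.

Sakos et al. (2024) used this metric to ask when standard dynamics beat the PoA, and when one dynamic can be proved better than another. They answered both questions for gradient descent and replicator dynamics in symmetric $2\times2$ games, and reported experiments with two agents and more actions. Their proofs locate the boundaries between regions of attraction, which appears out of reach in general games with many agents.

We study both questions in *cost-sharing games*, the classical many-agent model with an exponential gap between the PoS, $\Theta(\log n)$, and the PoA, $n$ (Anshelevich et al., 2008). Nearly worst equilibria of these games can be strict, and hence locally attracting. Neither instability arguments nor the no-regret property alone can therefore exclude them.

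**Model and Contributions.** We consider the whole QRD family, which includes gradient descent (GD, $q=0$), replicator dynamics (RD, $q=1$) and log-barrier dynamics ($q=2$). The games have any number of agents, arbitrary action sets of size at most $d$, and arbitrary economies of scale.

In Section 3, we show that learning can destroy the option of moving to the social optimum only slowly (Lemma 3.1). This estimate replaces the computation of regions of attraction.

In Section 4, we use it to determine the worst-case APoA of every QRD, as a function of both $n$ and $d$, up to logarithmic factors (Theorem 4.1). The answer has two phase transitions, exactly at RD and at log-barrier dynamics, and the dynamics between them have the best guarantee in the family. We then prove an $\Omega(\sqrt n)$ lower bound for a much wider class of rules, including follow-the-regularized-leader with any regularizer (Theorem 4.4).

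In Section 5, we leave this class. If agents first spend $O(\log^2 n)$ time moving towards probabilities inversely proportional to costs, the long-run cost is $O(d\log n)$ times optimal from *every* initial condition (Theorem 5.1).

**Related Work.** The closest results are those of Sakos et al. (2024) and of Panageas & Piliouras (2016). The latter bound the APoA of RD in symmetric load balancing and in two-action coordination games on stars. Kleinberg et al. (2009) show that multiplicative updates generically avoid mixed equilibria of congestion games, which does not help here. Recent work stresses the obstacles: basin probabilities can be noncomputable (Hirota, 2026), and translating costs can make the APoA unbounded in two-agent congestion games (Piliouras et al., 2026). We know of no earlier $o(n)$ bound on the APoA of any QRD in general cost-sharing games, even for $d=2$.

Earlier positive results on cost-sharing dynamics rely on extra structure or extra information. Chekuri et al. (2007) and Charikar et al. (2008) analyze best responses from an empty network in undirected single-sink games. Balcan et al. (2009; 2013) obtain polylogarithmic guarantees when a central authority advertises a near-optimal solution. Our agents receive no advice, and the network may be directed, with arbitrary terminals.

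Several of our tools are borrowed. Converting regret into a cost bound is the standard smoothness argument (Roughgarden, 2015). Using the potential to lock in one cheap state follows Anshelevich et al. (2008) and Balcan et al. (2009). Agents who make a route look cheap and then leave appear in Chawla et al. (2016). There an adversary schedules the departures, whereas here the dynamics must produce them. Choosing with probability inversely proportional to cost goes back to covering algorithms (Pitt, 1985; Koufogiannakis & Young, 2013).

## 2 Preliminaries: Game-Theoretic and Behavioral Models

**Game-theoretic model.** A *cost-sharing game* $\Gamma$ has $n\ge2$ agents and finitely many resources. Agent $k$ has an action set $\mathcal A_k$ with $2\le|\mathcal A_k|\le d$. Each action is a set of resources, and repetitions are allowed. When $j$ agents use resource $e$, each pays $g_e(j)\ge0$. We assume that

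$$g_e(j)\text{ is nonincreasing in }j\qquad\text{and}\qquad j\,g_e(j)\text{ is nondecreasing in }j.$$

Write $c_e=g_e(1)$ and $c(a)=\sum_{e\in a}c_e$. The game is *fair* if $g_e(j)=c_e/j$. It is a *network design game* if, in addition, each agent's actions are the paths between two given nodes of a directed graph.

Agents randomize independently, and agent $k$ plays $a$ with probability $x_{k,a}$. Let $N_e$ be the number of users of $e$, let $N_e^{-k}$ be the number other than $k$, and let $\ell_e=\mathbb E N_e$. The expected shares, action costs, social cost and potential (Rosenthal, 1973) are

$$\sigma_{k,e}=\mathbb E\,g_e(1+N_e^{-k}),\qquad C_{k,a}=\sum_{e\in a}\sigma_{k,e},$$

$$\mathrm{SC}=\sum_{k,a}x_{k,a}C_{k,a},\qquad \Phi=\mathbb E\sum_e\sum_{j=1}^{N_e}g_e(j).$$

In the proofs we also allow $\sum_a x_{k,a}<1$, meaning that agent $k$ is absent with the remaining probability. Then $\Phi$ is affine in each $x_k$, we have $\partial\Phi/\partial x_{k,a}=C_{k,a}$, and each $C_{k,a}$ is nonincreasing in $x$.

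Fix a pure profile $o$ of minimum social cost $\mathrm{OPT}>0$. Scaling all costs only rescales time in QRD, so in all upper bounds we normalize $\mathrm{OPT}=1$. We write

$$p_k=x_{k,o_k},\qquad D_k=C_{k,o_k},\qquad H_n=\sum_{j=1}^n 1/j.$$

**Lemma 2.1.** *At every $x$:*

*(a)* $\mathrm{SC}\le\Phi\le H_n\,\mathrm{SC}$.

*(b)* $D_k\le1$ *for all* $k$, *and* $\sum_kp_kD_k\le1$.

*(c)* $\sigma_{k,e}\le2\sigma_{l,e}$ *for all agents* $k,l$.

*(d)* $\sigma_{k,e}\ge c_e/(1+\ell_e)$. *In fair games, also* $\sigma_{k,e}\le3c_e/(1+\ell_e)$.

**Behavioral-learning model.** For $q\ge0$, the $q$-replicator dynamics are

$$\dot x_{k,a}=x_{k,a}^q(\lambda_k-C_{k,a}),\qquad \lambda_k=\frac{\sum_bx_{k,b}^qC_{k,b}}{\sum_bx_{k,b}^q}.\tag{QRD}$$

For $q<1$, trajectories can reach the boundary of the simplex $\mathcal X_k$, so we use the standard regularized-leader formulation (Mertikopoulos & Sandholm, 2016). Let $\theta(z)=z^{1-q}/(1-q)$, or $\theta(z)=\ln z$ if $q=1$. Let $h(x_k)=\sum_a\Theta(x_{k,a})$, where $\Theta'=\theta$. Then

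$$x_k(t)=\arg\max_{z\in\mathcal X_k}\{\langle y_k(t),z\rangle-h(z)\},\qquad y_{k,a}(t)=\theta(x_{k,a}(0))-\int_0^tC_{k,a}.$$

Since $h$ is strongly convex, this defines a unique Lipschitz trajectory. The optimality conditions give a multiplier $\Lambda_k(t)$ with

$$\theta(x_{k,a}(t))\ge\theta(x_{k,a}(0))-\int_0^tC_{k,a}+\Lambda_k(t),\quad\text{with equality if }x_{k,a}(t)>0.\tag{1}$$

Differentiating shows that $\Lambda_k(t)=\int_0^t\lambda_k\ge0$ and that (QRD) holds for almost all $t$, with the convention $0^q=0$. In particular,

$$\dot\Phi=-\sum_{k,a}x_{k,a}^q(C_{k,a}-\lambda_k)^2\le0.\tag{2}$$

For $q=0$, our results also hold for the projected form of GD (Remark B.3).

**Definition 2.2 (Average Price of Anarchy).** *Let the $x_k(0)$ be independent and uniform on $\mathcal X_k$. Then*

$$\mathrm{APoA}_q(\Gamma)=\frac{\mathbb E\big[\limsup_{t\to\infty}\mathrm{SC}(x(t))\big]}{\mathrm{OPT}}.$$

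*We write $\mathrm{APoA}_q(n,d)$ for its supremum over cost-sharing games with $n$ agents and at most $d$ actions each.*

When trajectories converge, this is the usual average over regions of attraction. The limit superior lets us cover all games without a genericity assumption.

## 3 Slow Erosion of the Optimum under QRD

At a random start, about a $1/d$ fraction of agents, or more, play their optimal action. This makes the optimal resources cheap for everyone else. The danger is that these agents leave before the others arrive. We measure the remaining opportunity by $\sum_kD_k$, the total cost of deviating unilaterally to the optimum, which can be as large as $n$.

**Lemma 3.1 (Slow erosion).** *There is a function $Z\ge0$ of the initial condition, with $\mathbb EZ\le4$, such that for every $q\ge0$, $t\ge0$ and $0<z\le1/(2d)$,*

$$\sum_kD_k(x(t))\le Z+\frac{16}{z}+32\,t\,z^{q-2}.$$

The right-hand side does not depend on $n$. The reason is that agent $k$ can abandon $o_k$ only at a speed proportional to $D_k$, however cheap the alternatives are. Meanwhile, the agents who play their optimal actions never pay more than $\mathrm{OPT}$ in total. The whole population therefore shares one bounded rate of leaving the optimum. The formal proof is in Appendix A.

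## 4 Performance of the Collective Learning Outcome

### 4.1 The Taxonomy of QRD in Cost-Sharing Games

Define $\rho_q(n,d)$ to be the minimum of $n$ and

$$\begin{cases}n^{1/2}\,d^{\,1-q/2},&0\le q\le1,\\ (nd)^{1/2},&1\le q\le2,\\ (nd)^{1-1/q},&q\ge2.\end{cases}\tag{3}$$

**Theorem 4.1 (APoA of all QRD).** *For every $q\ge0$ there is a constant $\kappa_q$ such that, for all $n,d\ge2$,*

$$\kappa_q^{-1}\rho_q(n,d)\ \le\ \mathrm{APoA}_q(n,d)\ \le\ \kappa_q\,\rho_q(n,d)\,(\log n)^{3/2}.$$

*For $q\notin\{1,2\}$, the exponent $3/2$ can be replaced by $1$. The lower bound holds already for network design games on acyclic graphs.*

The theorem addresses both motivating questions. First, standard dynamics beat the PoA by a polynomial factor. The PoA equals $n$ already for $d=2$, while every QRD has a smaller exponent for fixed $d$.

Second, the dynamics can be ranked by their guarantees. For $d\le\sqrt n$, the guarantee of RD is better than that of GD by a factor $\sqrt d$, up to logarithms. For example, with $d=\lceil\sqrt n\rceil$ there are games in which GD has APoA $\Omega(n)$ and RD has APoA $O(n^{3/4}\log^{3/2}n)$. This reverses the ranking that Sakos et al. (2024) observed in diagonal coordination games. Beyond the log-barrier, the exponent of $n$ itself deteriorates, and it tends to that of the PoA as $q\to\infty$.

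**Upper bounds.** We sketch the argument for fixed $d$ and give the proofs in Appendix B. For $q<2$, the agents' total regret is $O(n)$ in expectation. By Lemma 3.1, deviating to the optimum costs $O(1+T)$ in total up to time $T$. Hence some state before time $T$ has social cost $O(n/T+1+T)$. Taking $T=\sqrt n$ gives a cheap state, and the potential keeps all later states within a factor $H_n$ of it.

For $q\ge2$ this argument fails. Regret against a pure action is unbounded, and very expensive actions can dominate the potential for arbitrarily long. We instead find a time at which the actions of non-negligible probability are cheap. We lock in this state with a relative potential that subtracts the contribution of expensive actions. This function need not decrease, but we bound its total increase over all later time.

**Lower bounds.** One family of games shows that all three regimes are tight.

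**Example 4.2 (Commuters and transients).** *The game $\Gamma_{n,m,d,d'}$ is fair. It has a shared link $e_0$ of cost $1$ and links $e_1,\dots,e_m$ of cost $1/18$ each.*

- *There are $m$ commuters. Commuter $i$ has the action $\{e_0\}$ and $d-1$ copies of $\{e_i\}$.*
- *There are $n-m$ transients. Each has one free action and $d'-1$ copies of $\{e_1,\dots,e_m\}$.*

*Here $0<\mathrm{OPT}\le1$. To realize the game on an acyclic graph, connect $e_1,\dots,e_m$ in series by free edges, attach the terminals by free edges, and create the copies with parallel free edges.*

The transients eventually take their free action. But they are numerous, so each pays little and leaves slowly. Meanwhile they make the links $e_1,\dots,e_m$ look cheap. If $m$ is at most a small multiple of $\rho_q(n,d)$, then with constant probability the commuters desert $e_0$ before this subsidy ends. No commuter will then return to $e_0$ alone, and the final cost is $m/18$.

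### 4.2 The Square-Root Barrier beyond QRD

Could a different regularizer do better? It cannot, even with two actions. Let $\Delta_k=C_{k,1}-C_{k,2}$.

**Definition 4.3 (Monotone rules).** *In a monotone rule, agent $k$ has a real state $\xi_k$, plays its first action with probability $\phi(\xi_k)$, and updates by $\dot\xi_k=-f(\xi_k,\Delta_k)$. The initial states are i.i.d. and atomless. We require that:*

1. *$\phi$ is continuous and nondecreasing.*
2. *$f$ is nondecreasing in $\Delta$ and nonnegative for $\Delta>0$. It is locally Lipschitz in $\xi$, uniformly for bounded $\Delta$.*
3. *From almost every initial state, $\inf_t\Delta_k(t)>0$ implies $\phi(\xi_k(t))\to0$.*

Follow-the-regularized-leader with any strongly convex regularizer is monotone: take $\xi_k$ to be the score difference and $f=\Delta$. So are the Smith and Brown–von Neumann–Nash dynamics. The APoA of a monotone rule is defined as before, using its own initial distribution.

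**Theorem 4.4.** *Let $n\ge4$ and $m=\lfloor\sqrt n/2\rfloor$. In $\Gamma_{n,m,2,2}$, list $\{e_0\}$ first for commuters and the costly action first for transients. Then every monotone rule has APoA at least $m/36$.*

Thus, for two actions, GD, RD and log-barrier dynamics are optimal among all monotone rules up to logarithmic factors.

## 5 Matching the Price of Stability without Regret

The rules above respond to cost *differences*, so agents with little at stake move slowly. We now use cost *ratios*. Let

$$\alpha_k=\Big(\sum_a\frac1{C_{k,a}}\Big)^{-1},\qquad\pi_{k,a}=\frac{\alpha_k}{C_{k,a}}.$$

If agent $k$ has actions of zero cost, let $\alpha_k=0$ and let $\pi_k$ be uniform on those actions.

In the *inverse-cost warm-up*, agents replace an arbitrary initial profile $x^0$ by $x(0)=\pi(x^0)$. They follow

$$\dot x_k=\pi_k(x)-x_k\tag{4}$$

until a common time $\tau$, and then switch to GD. Each agent uses only its own costs and the value of $\tau$. The warm-up has finite length, so it adds only a constant to the regret.

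**Theorem 5.1.** *Let $\tau\ge2H_n\ln n$. In every cost-sharing game and from every $x^0$,*

$$\mathrm{SC}(x(t))\le3dH_n\cdot\mathrm{OPT}\qquad\text{for all }t\ge\tau.$$

*The same holds if GD is replaced by any process along which $\Phi$ does not increase.*

Any upper bound on $n$ suffices to choose $\tau$. For fixed $d$, the guarantee is optimal up to a constant among dynamics that approach Nash equilibria. Indeed, there are two-action games whose unique equilibrium costs arbitrarily close to $H_n\cdot\mathrm{OPT}$ (Anshelevich et al., 2008).

The idea is that, under $\pi_k$, agent $k$ spends the same amount on each action. At least a $1/d$ fraction of all spending therefore goes to the optimal profile, although no agent knows what that profile is. Appendix C turns this into a Lyapunov function.

## 6 Conclusion

We determined, up to logarithmic factors, how well every QRD selects equilibria in cost-sharing games. For bounded action sets, random initialization reduces the inefficiency of the standard dynamics from $n$ to about $\sqrt n$. Changing the regularizer cannot improve this exponent, while a short ratio-based warm-up reaches the order of the PoS. Our analysis assumes continuous time, exact expected costs and a common learning rate. Extending it to bandit feedback and closing the logarithmic gap in Theorem 4.1 remain open.

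## A Missing Proofs and Materials: Sections 2 and 3

Throughout the appendices, differential inequalities hold almost everywhere, and implicit constants depend only on $q$.

*Proof of Lemma 2.1.* (a) For $1\le j\le N$ we have $g_e(N)\le g_e(j)\le Ng_e(N)/j$. Sum over $j$ and $e$, and take expectations.

(b) Let $n_e$ be the number of users of $e$ in $o$. Since $c_e\le n_eg_e(n_e)$ when $n_e\ge1$,

$$D_k\le c(o_k)\le\sum_{e:\,n_e\ge1}c_e\le1.\tag{5}$$

Next, $\sum_kp_kD_k$ is the expected total payment of the agents who play their optimal action. If $j\ge1$ of them use $e$, then $j\le n_e$, and together they pay $jg_e(N_e)\le jg_e(j)\le n_eg_e(n_e)$ for it. Summing over $e$ gives at most $1$.

(c) We have $N_e^{-l}\le N_e^{-k}+1$ and $g_e(j+1)\ge g_e(j)/2$.

(d) The lower bound follows from $g_e(j)\ge c_e/j$ and Jensen's inequality. In a fair game, (c) gives

$$\ell_e\sigma_{k,e}\le2\sum_l\Pr(l\text{ uses }e)\,\sigma_{l,e}\le2c_e.$$

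Add $\sigma_{k,e}\le c_e$. ∎

*Proof of Lemma 3.1.* Call agent $k$ *seeded* if $p_k(0)\ge1/(2d)$. The density of $p_k(0)$ is at most $d$, so agents are seeded independently, each with probability at least $1/2$.

Call a resource with $n_e\ge1$ *poor* if fewer than $n_e/4$ of its users in $o$ are seeded. By Chebyshev's inequality, this has probability at most $4/n_e$. Let $Z=\sum_{e\text{ poor}}n_ec_e$. Then $\mathbb EZ\le4$ by (5).

For a resource that is not poor, Lemma 2.1(c) bounds the share of each of its users in $o$ by twice the average share of the seeded ones. Therefore, at every $x$,

$$\sum_kD_k\le Z+8\sum_{k\text{ seeded}}D_k.\tag{6}$$

Define $\chi(p)=\int_0^pu^{1-q}\,\mathbf 1[z/2<u<z]\,du$. Its maximum is $\chi(z)\ge z^{2-q}/4$, and every seeded agent starts at this maximum. Since $\lambda_k\ge0$, we have $\dot p_k\ge-p_k^qD_k$. Hence

$$\frac{d}{dt}\sum_{k\text{ seeded}}\chi(p_k)\ge-\sum_kp_kD_k\ge-1.$$

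It follows that at most $t/\chi(z)\le4tz^{q-2}$ seeded agents have $p_k(t)\le z/2$, and each of them has $D_k\le1$. The other seeded agents contribute at most $(2/z)\sum_kp_kD_k\le2/z$. Substituting in (6) completes the proof. ∎

## B Missing Proofs and Materials: Section 4

For the upper bounds in Theorem 4.1, we prove an $O(n\log n)$ bound for all $d$, and the bound in terms of (3) for $d\le n$. This suffices, because $\rho_q(n,d)=n$ when $d>n$.

### B.1 The upper bound for $q<2$

Let $h^*(y)=\max_{z\in\mathcal X_k}\{\langle y,z\rangle-h(z)\}$, and let $\mathbf 1_{o_k}$ be the vertex of $\mathcal X_k$ at $o_k$. The quantity $h(\mathbf 1_{o_k})+h^*(y_k)-y_{k,o_k}$ is nonnegative. Its time derivative is $D_k-\sum_ax_{k,a}C_{k,a}$, and its initial value is

$$R_k=\theta(1)-\theta(p_k(0))+\frac{\sum_ax_{k,a}(0)^{2-q}-1}{2-q}.$$

Integrating and summing over agents gives

$$\int_0^T\mathrm{SC}\le\sum_kR_k+\int_0^T\sum_kD_k.\tag{7}$$

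We have $\Pr(p_k(0)\le u)\le du$ and $\sum_ax_{k,a}^{2-q}\le\max\{1,d^{q-1}\}$. Hence $\mathbb ER_k=O(\bar R)$, where

$$\bar R=\begin{cases}1,&q<1,\\ 1+\ln d,&q=1,\\ d^{q-1},&1<q<2.\end{cases}$$

By (2) and Lemma 2.1(a), $\limsup_t\mathrm{SC}\le\inf_t\Phi\le H_n\inf_t\mathrm{SC}$. Combining (7) with Lemma 3.1 at $z=1/(2d)$ gives

$$\mathrm{APoA}_q(\Gamma)\le H_n\cdot O\!\left(\frac{n\bar R}{T}+d+Td^{2-q}\right).$$

For $d\le n$, the choice $T=\sqrt{n\bar Rd^{q-2}}$ yields $O\big(H_n\sqrt{n\bar Rd^{2-q}}\big)$, as required. Using $D_k\le1$ in (7) and letting $T\to\infty$ yields the bound $nH_n$. ∎

### B.2 The upper bound for $q\ge2$

Here trajectories stay in the interior. Set

$$r=\frac1{q-1}\le1,\qquad\delta=\frac1{32nd},\qquad J=nd\int_\delta^1u^{1-q}\,du,\qquad P=\sum_kp_k(0)^{1-q}.$$

Define the *bulk cost*

$$B(x)=\sum_{(k,a):\,x_{k,a}\ge\delta}x_{k,a}C_{k,a}.$$

Equation (1) reads

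$$r\,x_{k,a}(t)^{1-q}=r\,x_{k,a}(0)^{1-q}+\int_0^tC_{k,a}-\Lambda_k(t).\tag{8}$$

Taking $a=o_k$ gives

$$\Lambda_k(t)\le p_k(0)^{1-q}+\int_0^tD_k\le P+t.\tag{9}$$

By (QRD), $x_{k,a}C_{k,a}=x_{k,a}\lambda_k-x_{k,a}^{1-q}\dot x_{k,a}$. Multiply by $\mathbf 1[x_{k,a}\ge\delta]$, sum and integrate. With (9), this gives

$$\int_0^tB\le J+\sum_k\Lambda_k(t)\le J+P+\int_0^t\sum_kD_k.\tag{10}$$

This replaces (7). The next lemma replaces the monotonicity of $\Phi$.

**Lemma B.1 (Lock-in).** *Suppose $T>0$ and $K\ge1$ satisfy $\int_0^{2T}B\le KT$ and $P+\delta^{1-q}\le KT$. Then $\limsup_t\mathrm{SC}\le4H_nK$.*

*Proof.* Let $L=16H_nK$. Call a coordinate $(k,a)$ *heavy* if $c(a)>L$, and *light* otherwise.

*Step 1: heavy coordinates are small and move little.* The coordinates below $\delta$ contribute at most $1/32$ to each $\ell_e$. Let $\ell'_e$ be the contribution of the others. Lemma 2.1(d) gives, for every $(k,a)$,

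$$2C_{k,a}+B\ge\sum_{e\in a}c_e\frac{2+\ell_e'}{1+\ell_e}\ge c(a).\tag{11}$$

Suppose that, on some interval $[T,t_1]$,

$$\int_0^tB\le Lt/4.\tag{12}$$

For a heavy coordinate, (11) then gives $\int_0^tC_{k,a}\ge3Lt/8$. Also, (9) gives $\Lambda_k(t)\le2Kt\le Lt/8$ for all $t\ge T$. By (8), $x_{k,a}^{q-1}\le4r/(Lt)\le r/(4Kt)$. Since $KT\ge\delta^{1-q}$, on $[T,t_1]$ we obtain

$$x_{k,a}(t)<\delta(T/t)^r,\qquad x_{k,a}(t)^q\le\omega(t):=\frac{r\delta T^r}{4K}\,t^{-1-r}.\tag{13}$$

Because $\dot x_{k,a}\le x_{k,a}^q\lambda_k$, integration by parts gives

$$\int_T^{t_1}(\dot x_{k,a})_+\le\int_T^\infty\omega\,d\Lambda_k\le\int_T^\infty2Kt\,(-\omega'(t))\,dt=\frac{1+r}2\,\delta\le\delta.$$

So each heavy coordinate has total variation at most $3\delta$, and

$$\sum_{\text{heavy}}\int_T^{t_1}|\dot x_{k,a}|\le\frac3{32}.\tag{14}$$

*Step 2: a relative potential.* Let $x^{\mathrm H}$ be $x$ with its light coordinates set to zero. Let $N_e^{\mathrm H}$ count the users of $e$ who play heavy actions. Define

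$$\Psi(x)=\Phi(x)-\Phi(x^{\mathrm H})=\mathbb E\sum_e\sum_{j=N_e^{\mathrm H}+1}^{N_e}g_e(j)\ge0.$$

We claim that

$$\sum_{\text{light}}x_{k,a}C_{k,a}\le\Psi\le H_nB+L/32.\tag{15}$$

The first inequality holds because $g_e(j)\ge g_e(N_e)$. For the second, suppose that $b$ users of $e$ play light actions of probability at least $\delta$. The last $b$ terms of the inner sum total at most

$$N_eg_e(N_e)(H_{N_e}-H_{N_e-b})\le H_n\,b\,g_e(N_e).$$

In expectation, these terms contribute at most $H_nB$. Each remaining term is at most $c_e$ and corresponds to a light action of probability below $\delta$. These terms contribute at most $nd\delta L=L/32$. This proves (15).

Next, we claim that whenever all heavy coordinates are below $\delta$,

$$\dot\Psi\le(L+2\Psi)\sum_{\text{heavy}}|\dot x_{k,a}|.\tag{16}$$

Fix $k$. For light $a$ we have $\partial_{k,a}\Psi=C_{k,a}\in[0,L]$. With $\bar\lambda=\min\{\lambda_k,L\}$, (QRD) gives $\dot x_{k,a}(C_{k,a}-\bar\lambda)\le0$. Hence

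$$\sum_{a\text{ light}}\dot x_{k,a}C_{k,a}\le\bar\lambda\sum_{a\text{ light}}\dot x_{k,a}\le L\sum_{a\text{ heavy}}|\dot x_{k,a}|.$$

For heavy $a$ we have $\partial_{k,a}\Psi=C_{k,a}(x)-C_{k,a}(x^{\mathrm H})\le0$. Since $\Psi$ is nonnegative and affine in $x_k$, also $\partial_{k,a}\Psi\ge-\Psi(0,x_{-k})$. Agent $k$ puts mass less than $1/2$ on heavy actions, so these derivative bounds give $\Psi(x)\ge\Psi(0,x_{-k})/2$. Thus $|\partial_{k,a}\Psi|\le2\Psi$, and (16) follows.

*Step 3: the bounds persist.* Choose $t_0\in[T,2T]$ with $B(x(t_0))\le K$. By (15), $\Psi(x(t_0))\le3L/32$. Let $t_1\ge t_0$ be the first time at which $\Psi\ge L/4$ or some heavy coordinate is at least $\delta$. Suppose that $t_1$ is finite.

On $[t_0,t_1)$, only light coordinates enter $B$, so $B\le\Psi\le L/4$. Together with $\int_0^{t_0}B\le KT$, this proves (12) on $[T,t_1]$. By (13), all heavy coordinates are below $\delta$ at $t_1$. By (14) and (16),

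$$\Psi(x(t_1))\le\frac{3L}{32}+\frac{3L}2\cdot\frac3{32}=\frac{15L}{64}<\frac L4.$$

This is a contradiction, so $t_1=\infty$. The heavy coordinates tend to zero by (13), and (15) gives $\limsup_t\mathrm{SC}\le L/4$. ∎

To finish, let $Q=J+P+\delta^{1-q}$ and suppose $d\le n$. Take $z=Q^{-1/q}$ and $T=Q^{1-1/q}$. Then $z\le(32nd)^{-1/2}\le1/(2d)$. By (10) and Lemma 3.1, Lemma B.1 applies with

$$K=\frac QT+2Z+\frac{32}z+128Tz^{q-2}=2Z+161\,Q^{1/q}.$$

To bound $\mathbb EK$, split the sum $P$ according to whether $p_k(0)\ge\delta$. The density of $p_k(0)$ is at most $d$, and $u\mapsto u^{1/q}$ is concave and subadditive. Hence

$$\mathbb EP^{1/q}\le J^{1/q}+nd\int_0^\delta u^{1/q-1}\,du=J^{1/q}+O\big((nd)^{1-1/q}\big).$$

For $q>2$ we have $J=O((nd)^{q-1})$, so $\mathbb EK=O((nd)^{1-1/q})$. For $q=2$ we have $J=nd\ln(32nd)$, so $\mathbb EK=O(\sqrt{nd\log n})$.

Finally, for any $d$, the bound $\sum_kD_k\le n$ lets us take $T=Q$ and $K=2n+1$. This gives $O(n\log n)$. ∎

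### B.3 The lower bound

Consider $\Gamma_{n,m,d,d'}$ with $1\le m\le n/2$. Take $d'=2$ if $q\le1$, and $d'=d$ otherwise. Let $\ell_0$ be the expected load of $e_0$, and let $\ell$ be the expected number of transients on costly actions. By Lemma 2.1(d), for a commuter $i$ and a transient $j$,

$$C_{i,\{e_0\}}\ge\frac1{1+\ell_0},\qquad C_{i,\{e_i\}}\le\frac1{6(1+\ell)},\qquad C_{j,\text{costly}}\le\frac m{6(1+\ell)}.\tag{17}$$

We describe each agent by a one-agent problem with the same initial condition.

- Let $v_i(s)$ be the probability of $\{e_0\}$ at time $s$ if commuter $i$ faces constant cost $1$ on that action and $0$ on the others.
- Let $u_j(w)$ be the total probability of the costly actions at time $w$ if transient $j$ faces constant cost $1$ on them and $0$ on the free action.

These functions are nonincreasing. Put $V=\sum_iv_i$ and $U=\sum_ju_j$. Strategies depend only on score differences, so in the actual game the corresponding probabilities are $v_i(S_i(t))$ and $u_j(W_j(t))$, where

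$$S_i(t)=\int_0^t\big(C_{i,\{e_0\}}-C_{i,\{e_i\}}\big),\qquad W_j(t)=\int_0^tC_{j,\text{costly}},$$

as long as $S_i(t)\ge0$.

While $v=v_i(s)>0$, (QRD) gives $-ds/dv=v^{-q}+1/A$. Here $A$ is the sum of the $q$-th powers of the other $d-1$ coordinates. These coordinates sum to $1-v$. With $\nu=d^{\max\{q-1,0\}}$, we therefore have

$$-\frac{ds}{dv}\le v^{-q}+\nu(1-v)^{-q}.\tag{18}$$

In particular, $v_i(s)\to0$ as $s\to\infty$.

**Lemma B.2 (Trap).** *Suppose that for every $s\ge0$ with $V(s)>1$ there is $w\ge0$ such that*

$$U(w)\ge V(s)\qquad\text{and}\qquad\int_0^wU\ge m\int_0^sV.\tag{19}$$

*Then $\liminf_t\mathrm{SC}\ge m/18$.*

*Proof.* Let $S=\min_iS_i$ and $W=\max_jW_j$. Since $\ell\ge U(W)$, (17) gives

$$\int_0^{W(t)}(1+U)\le mt/6.\tag{20}$$

The hypothesis at $s=0$ shows that initially $1+\ell_0\le2(1+\ell)$. Consider any interval $[0,t]$ on which $1+\ell_0\le3(1+\ell)$. On this interval, (17) gives

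$$\dot S_i\ge\frac1{2(1+\ell_0)}\ge\frac1{2(1+V(S))},\qquad\text{so}\qquad\int_0^{S(t)}(1+V)\ge t/2.$$

If $V(S(t))\le1$, then $\ell_0(t)\le1$. Otherwise $t\le4\int_0^{S(t)}V$. Take $w$ from (19) for $s=S(t)$. Then (20) implies $W(t)\le w$, and hence $\ell(t)\ge U(w)\ge V(S(t))\ge\ell_0(t)$.

In both cases $1+\ell_0(t)\le2(1+\ell(t))$. By continuity, this inequality holds for all time. Thus $\dot S_i\ge1/(2+2m)$ throughout, and every commuter $i$ uses $e_i$ with probability tending to one. ∎

We now verify (19) with constant probability.

*The transients.* There are $(n-m)(d'-1)\ge nd'/4$ costly coordinates. Each starts at $1/(2d')$ or more with probability at least $1/2$. Apply Markov's inequality to the number that do not. With probability at least $1/3$, at least $nd'/16$ of them do.

For $0<z\le1/(2d')$ we have $\theta(z)-\theta(z/2)\ge z^{1-q}/2$. By (1), each of these coordinates is at least $z/2$ while $w\le z^{1-q}/2$. So, with probability at least $1/3$,

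$$U(z^{1-q}/2)\ge nd'z/32\qquad\text{for all }0<z\le1/(2d').\tag{21}$$

This event is independent of the commuters' initial conditions.

*The commuters, for $q<2$.* We have $\Pr(v_i(0)>v)=(1-v)^{d-1}$. By (18),

$$\mathbb E\int_0^\infty v_i(s)\,ds\le\int_0^1(1-v)^{d-1}\big(v^{1-q}+\nu v(1-v)^{-q}\big)\,dv=O(d^{q-2}+\nu d^{-2})=O(d^{q-2}).$$

So $\int_0^\infty V=O(md^{q-2})$ with probability at least $1/2$.

Take $z=1/(2d')$ in (21), and let $w=z^{1-q}/2\ge\nu/8$. Then $U(w)\ge n/64$ and $\int_0^wU\ge n\nu/512$. Since $V\le m$, condition (19) holds if $m\le n/64$ and $m^2$ is at most a small constant times $n\nu d^{2-q}$. These conditions allow $m$ to be a small constant times $\rho_q(n,d)$.

*The commuters, for $q\ge2$.* Let $0<z\le1/(2d)$. Integrating (18) shows that $v_i(2z^{1-q})\le z$ whenever $1-v_i(0)\ge dz$. The variables $\zeta_i=(1-v_i(0))^{d-1}$ are independent and uniform on $[0,1]$. If $1-v_i(0)<dz$, then $\zeta_i\le(dz)^{d-1}\le2z$.

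Daniels' theorem (1945) states that, for $m$ independent uniform variables and $\gamma>1$,

$$\Pr\big(\#\{i:\zeta_i\le u\}\le\gamma mu\ \text{ for all }u\in[0,1]\big)=1-1/\gamma.$$

Take $\gamma=4$, and also apply Markov's inequality to $V(0)$, whose mean is $m/d$. With probability at least $1/2$,

$$V(0)\le4m/d\qquad\text{and}\qquad V(2z^{1-q})\le9mz\quad\text{for all }0<z\le1/(2d).$$

Let $G(s)=\min\{1/(2d),\,s^{-1/(q-1)}\}$. Since $2^{1/(q-1)}\le2$, these bounds and (21) imply

$$V\le18mG,\qquad U\ge ndG/64.$$

Suppose $m\le(nd/1152)^{1-1/q}$, and put $\mu=nd/(1152m)$. Then $\mu^{q-1}\ge m\ge1$. Since $G(\mu^{q-1}s)\ge G(s)/\mu$, we have $U(\mu^{q-1}s)\ge V(s)$ for all $s$. Thus (19) holds with $w=\mu^{q-1}s$.

*Conclusion.* In every regime we may take $m=\lfloor\varepsilon_q\rho_q(n,d)\rfloor$ for a sufficiently small constant $\varepsilon_q>0$. If $m=0$, the lower bound follows from $\mathrm{APoA}\ge1$. Otherwise, Lemma B.2 applies with probability at least $1/6$. Since $\mathrm{OPT}\le1$, the APoA is at least $m/108$. This completes the proof of Theorem 4.1. ∎

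**Remark B.3 (Projected GD).** One may instead define GD by projecting $-C_k$ onto the tangent cone of $\mathcal X_k$. This version also satisfies (QRD) almost everywhere. Differentiating $\frac12\|x_k-\mathbf 1_{o_k}\|^2$ gives (7) with $R_k\le1$, so the upper bound is unchanged. Along the trajectories of Lemma B.2, every abandoned action remains a costliest action of its agent. The two versions coincide there, so the lower bound is unchanged too.

### B.4 Proof of Theorem 4.4

We use the generalized ballot theorem (Takács, 1967). Suppose $\alpha$ votes of one kind and $\beta$ of another are counted in uniformly random order, with $\alpha\ge\mu\beta$ for an integer $\mu\ge0$. Then the first count exceeds $\mu$ times the second throughout with probability $(\alpha-\mu\beta)/(\alpha+\beta)$.

List the agents by decreasing initial state, and take $\alpha=n-m$ and $\beta=\mu=m$. With probability $(n-m-m^2)/n\ge1/2$, for every $i$ the $i$-th commuter is preceded by more than $mi$ transients. On this event, we can assign to each commuter its own $m$ transients, all with larger initial states.

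Suppose that at some time $\ell_0\ge1$ and every assigned transient has a state at least that of its commuter. Then $\ell\ge m\ell_0$. By (17), for every commuter $i$ and transient $j$,

$$\Delta_j\le\frac1{6\ell_0}<\frac1{3\ell_0}\le\Delta_i.\tag{22}$$

Conversely, while $\Delta_j\le\Delta_i$, we have

$$\frac d{dt}(\xi_i-\xi_j)\le f(\xi_j,\Delta_i)-f(\xi_i,\Delta_i),$$

so Grönwall's inequality preserves $\xi_i\le\xi_j$. The gap in (22) is strict and costs are continuous. Hence (22) persists until $\ell_0$ first reaches $1$.

Whenever $\ell_0\le2$, every commuter has $\Delta_i\ge1/3-1/18>0$, so $\ell_0$ does not increase. Thus, once $\ell_0\le1$, possibly at time zero, this remains true forever.

In all cases $\Delta_i\ge1/(4m)$ for all time. Every commuter therefore abandons $e_0$, and $\liminf_t\mathrm{SC}\ge m/18$ with probability at least $1/2$. ∎

## C Missing Proofs and Materials: Section 5

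*Proof of Theorem 5.1.* The map $\pi$ is invariant under scaling of costs, so we may assume $\mathrm{OPT}=1$. Since $c(a)/n\le C_{k,a}\le c(a)$, the map is smooth and (4) is well posed. For every action, including in the presence of zero costs,

$$\pi_{k,a}C_{k,a}=\alpha_k\le D_k\le1.$$

At time zero, this gives

$$\Phi(x(0))\le\sum_{k,a}\pi_{k,a}(x^0)\,c(a)\le n\sum_{k,a}\pi_{k,a}(x^0)\,C_{k,a}(x^0)\le n^2d.$$

Along (4),

$$\dot\Phi=\sum_{k,a}(\pi_{k,a}-x_{k,a})C_{k,a}\le d\sum_k\alpha_k-\mathrm{SC}.$$

Let $\hat x$ be $x$ with all coordinates other than the $(k,o_k)$ set to zero, and let $F(x)=\Phi(\hat x)$. Lemma 2.1, applied at $\hat x$, gives

$$\mathrm{SC}(\hat x)=\sum_kp_kD_k(\hat x)\le1,\qquad 0\le F\le H_n.$$

Removing agents only raises shares, so $D_k(\hat x)\ge D_k(x)$. Therefore

$$\dot F=\sum_k(\pi_{k,o_k}-p_k)D_k(\hat x)\ge\sum_k\alpha_k-1.$$

The function $\Xi=\Phi-dF$ thus satisfies

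$$\dot\Xi\le d-\mathrm{SC}\le d-\Phi/H_n\le d-\Xi/H_n.$$

Integrating gives $\Xi(\tau)\le dH_n+n^2d\,e^{-\tau/H_n}\le dH_n+d$. Hence

$$\Phi(x(\tau))\le2dH_n+d\le3dH_n.$$

After time $\tau$ the potential does not increase, and $\mathrm{SC}\le\Phi$. ∎
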